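# ISOPERIMETRY OF WEIGHTED GRAPHS WITH WEAK CANONICAL CORRELATIONS: THE GAUSSIAN EXPONENT AND THE SQUARE GAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The higher-order Cheeger inequalities require the leading canonical correlations of a weighted graph to be close to 1. We treat every fixed level $0<r<1$. Let $\rho_k$ be the $k$-density (minimum normalized $k$-cut), and let the mean of the $k$ largest canonical correlations be at least $r$. Fix $0<\delta\le r^2$ and $\eta>0$. If at most $Mk$ canonical correlations exceed $r^2-\delta$, where $M\ge1$, we prove that
$$1-\rho_k/k\ \ge\ c\,\min\{M,k\}^{-\frac{1-r}{1+r}-\eta},$$
with $c>0$ depending only on $r,\delta,\eta$. The exponent $(1-r)/(1+r)$ is that of correlated Gaussian variables, and it is best possible when $\delta\le r^2-r^3$. For bounded $M$, the spectral upper bound on $k-\rho_k$ is therefore tight up to a factor independent of $k$ and of the graph. This fails for $\delta=0$. Thus a drop from $r$ to $r^2$ is the exact threshold beyond which a gap in the spectrum forces clusters. No assumption is made on the eigenvectors.

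## 1. Introduction

Consider a weighted graph $G=(V,\mathbf W)$ on $V=\{1,\dots,n\}$. The weights $w_{ij}=w_{ji}\ge0$ add up to 1, so they form the joint distribution of a pair $(X,Y)$ of random vertices. Loops and several components are allowed. The degrees $d_i=\sum_jw_{ij}$ are assumed positive, and $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$. The matrix $\mathbf R=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ has eigenvalues
$$1=r_0\ge r_1\ge\dots\ge r_{n-1}\ge-1 .$$
Following Bolla and Molnár-Sáska [3], we call them *canonical correlations*. We keep their signs and count the trivial one. The Laplacian eigenvalues are $\lambda_i=1-r_i$. Put
$$\bar r_k=\frac1k\sum_{i=0}^{k-1}r_i,\qquad N(s)=\#\{i:r_i>s\},\qquad \kappa(r)=\frac{1-r}{1+r}.$$
Since $\operatorname{tr}\mathbf R\ge0$, we have $\bar r_k\ge0$.

Write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$ and $\operatorname{Vol}(S)=\sum_{i\in S}d_i$. The *staying probability* of a non-empty set $S$ is
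$$\sigma(S)=\mathrm P(Y\in S\mid X\in S)=w(S,S)/\operatorname{Vol}(S).$$
The *$k$-density* $\rho_k$ of [3] is the minimum of $\sum_a(1-\sigma(V_a))$ over partitions of $V$ into $k$ non-empty parts. Ky Fan's principle gives, as in Theorem 4.1 of [3],
$$\alpha_k:=k-\rho_k=\max_{(V_1,\dots,V_k)}\ \sum_{a=1}^k\sigma(V_a)\ \le\ k\bar r_k. \tag{1.1}$$
We ask how far (1.1) can be reversed from the spectrum alone. Several cases have to be distinguished.

**(a)** *Strong dependence.* In [3], $\rho_k$ is bounded from above under a geometric hypothesis on the eigenvectors. The higher-order Cheeger inequalities of [9] and [11] need no such hypothesis. Their sharp form, proved by Li [10], gives $k$ disjoint sets with $1-\sigma\le C\sqrt{\lambda_{k-1}\log k}$. This is void when $r_{k-1}<1$ is fixed and $k$ is large. So are the bounds for general graphs with a spectral gap in [8] and [9]. For example, Theorem 1.3 of [9] removes the logarithm only if the ratio of two Laplacian eigenvalues is at least $C\log^2k$.

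**(b)** *Weak dependence with very many large correlations.* Arora, Barak and Steurer [1], and Steurer [14] for small $r$, find a small set whose staying probability is bounded away from zero. They need $k$ to be at least a fixed power of $n$.

**(c)** *Weak dependence without a gap.* For fixed $r\in(0,1)$ we show that $\bar r_k\ge r$ implies $\alpha_k\ge k^{2r/(1+r)-o(1)}$, whatever $n$ is. The exponent is exact.

**(d)** *Weak dependence with a gap.* If $\delta=\bar r_k^{\,2}-\max\{r_k,0\}>0$, we show that $\alpha_k\ge\delta^5k/6400$ (Theorem 3.1). In contrast, there are graphs with $r_{k-1}=r$, $r_k=r^2$ and $\alpha_k\le k^{2r/(1+r)}$.

**(e)** *The general case.* Fix $0<\delta\le r^2$ and $\eta>0$. Suppose that $r_{k-1}\ge r$, and let $M=\min\{k,N(r^2-\delta)/k\}$. We find at least $ck$ disjoint sets, each with staying probability at least $cM^{-\kappa(r)-\eta}$, where $c=c(r,\delta,\eta)>0$ (Theorem 5.2). The bound of the abstract follows (Theorem 5.3).

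The main result is **(e)**. It contains **(c)** and, apart from the explicit constant, **(d)**.

Several tools are borrowed. The tensor squares of Section 2 come from Barak, Raghavendra and Steurer [2]. The closest use of a squared threshold that we know is in [4], where the number of eigenvalues below $-r$ is bounded in terms of the number above $r^2/2$. The powering argument in Section 4 follows [1] and [14]. Gaussian threshold rounding is taken from [5] and [11], and the normalization of the representatives from [9]. Part **(c)** needs little more than these last two ideas. The new step is Proposition 4.2. It shows that a bound on $N(r^2-\delta)$ forces the correlation to be carried by small sets, so that the rounding can be done inside them.

## 2. Squares of the correspondence factors

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The order $\preceq$ is the positive semidefinite one.

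Let $\mathbf U$ be an $n\times k$ matrix whose columns are orthonormal eigenvectors of $\mathbf R$ for $r_0,\dots,r_{k-1}$. Write its $i$th row as $e_i\mathbf x_i$, where $e_i\ge0$ and $\mathbf x_i\in\mathbb R^k$ is a unit vector (an arbitrary one if $e_i=0$). Put
$$\mathbf e=(e_1,\dots,e_n)^T,\qquad \nu_i=e_i^2,\qquad \nu(S)=\sum_{i\in S}\nu_i.$$
We call $\nu(S)$ the *mass* of $S$. From $\mathbf U^T\mathbf U=\mathbf I_k$ we get
$$\nu(V)=k,\qquad \sum_i\nu_i\langle\mathbf x_i,\mathbf v\rangle^2=\|\mathbf v\|^2\quad(\mathbf v\in\mathbb R^k). \tag{2.1}$$

The first lemma is the form of the Cheeger argument of [12] and [3] that suits small staying probabilities.

**Lemma 2.1.** *On a finite set $S$, let $q_{ij}=q_{ji}\ge0$ and $m_i>0$ satisfy $\sum_jq_{ij}\le m_i$. If $q(S',S')\le\tau\sum_{i\in S'}m_i$ for every $S'\subseteq S$, then the matrix $(q_{ij}/\sqrt{m_im_j})$ has norm at most $\sqrt{2\tau}$.*

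*Proof.* The norm is the maximum of $\sum q_{ij}h_ih_j$ over $h_i\ge0$ with $\sum m_ih_i^2=1$. By the Cauchy–Schwarz inequality,
$$\Big(\sum q_{ij}h_ih_j\Big)^2\le\sum q_{ij}\min\{h_i^2,h_j^2\}\cdot\sum q_{ij}\max\{h_i^2,h_j^2\}.$$
The second factor is at most 2. Integrating the hypothesis over the level sets of $h^2$ bounds the first by $\tau$. □

The next lemma is the source of the threshold $r^2$.

**Lemma 2.2.** *Let $\mathbf F\ne\mathbf 0$ be an $n\times k$ matrix with rows $f_i\mathbf y_i$, where $f_i\ge0$ and $\|\mathbf y_i\|=1$. Put $\mu=\|\mathbf F\|_{HS}^2$, and suppose that $\operatorname{tr}\mathbf F^T\mathbf R\mathbf F\ge a\mu$ with $a\ge0$. Define $\mathbf T$ by $T_{ij}=f_if_j\langle\mathbf y_i,\mathbf y_j\rangle^2$. If $s\ge0$ and $\mathbf\Pi$ is the spectral projection of $\mathbf R$ for the eigenvalues greater than $s$, then*
$$\operatorname{tr}\mathbf\Pi\mathbf T\ \ge\ \operatorname{tr}\mathbf\Pi\mathbf R\mathbf T\ \ge\ (a^2-s)\mu .$$

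*Proof.* $\mathbf T$ is the Gram matrix of the vectors $f_i\,\mathbf y_i\otimes\mathbf y_i$, so $\mathbf T\succeq0$ and $\operatorname{tr}\mathbf T=\mu$. Since $\mathbf R$ has nonnegative entries and norm 1,
$$(a\mu)^2\le\Big(\sum R_{ij}f_if_j\langle\mathbf y_i,\mathbf y_j\rangle\Big)^2\le\Big(\sum R_{ij}f_if_j\Big)\operatorname{tr}\mathbf R\mathbf T\le\mu\operatorname{tr}\mathbf R\mathbf T .$$
It remains to use $\mathbf R\preceq s\mathbf I+\mathbf\Pi\mathbf R$ and $\mathbf\Pi\mathbf R\preceq\mathbf\Pi$. □

Our constructions give disjoint sets, while $\alpha_k$ asks for a partition into exactly $k$ parts. The passage is made as follows.

**Lemma 2.3.** *Let $2\le k\le n$, and let $S_1,\dots,S_p$ be disjoint non-empty sets with $p\le k-1$. Then $\alpha_k\ge\frac1{25}\bar r_k^{\,2}\sum_a\sigma(S_a)$.*

*Proof.* Write $r=\bar r_k$. If $n=k$, then $\alpha_k=\operatorname{tr}\mathbf R=rk$, which suffices. If $1\le n-k\le rk/4$, take $k-1$ singletons and one further part. As $\sum_i\sigma(\{i\})=\operatorname{tr}\mathbf R\ge rk-(n-k)$, we get
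$$\alpha_k\ge rk-(n-k)-(n-k+1)\ge rk/4,$$
which again suffices.

Otherwise $n-k>rk/4$. Choose a uniformly random set $K$ of $n-k+1$ vertices. It contains any two given vertices with probability at least $((n-k)/n)^2\ge r^2/25$. Hence, for some $K$,
$$\sum_a\frac{w(S_a\cap K,S_a\cap K)}{\operatorname{Vol}(S_a)}\ge\frac{r^2}{25}\sum_a\sigma(S_a).$$
We may assume that the right side is positive. Then between 1 and $k-1$ of the sets $S_a\cap K$ are non-empty, and their staying probabilities add up to at least the left side. At least $k-1$ vertices remain uncovered. We split them into as many non-empty parts as are needed to reach $k$. □

## 3. The $k$-density under a square gap

**Theorem 3.1.** *Let $2\le k\le l\le n-1$, and suppose that $\delta=\bar r_k^{\,2}-\max\{r_l,0\}$ is positive. Then*
$$\frac{\delta^5}{6400}\Big(\frac kl\Big)^2\ \le\ 1-\frac{\rho_k}k\ \le\ \bar r_k .$$

*Proof. Upper bound.* This is (1.1).

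*Lower bound.* Apply Lemma 2.2 with $\mathbf F=\mathbf U$, $a=\bar r_k$ and $s=\max\{r_l,0\}$. The rank of $\mathbf\Pi$ is at most $l$, so
$$\delta k\le\operatorname{tr}\mathbf\Pi\mathbf R\mathbf T\le\sqrt l\,\|\mathbf R\mathbf T\|_{HS}.$$
We have $0\le T_{ij}\le e_ie_j$, and $\mathbf T\mathbf e=\mathbf e$ by (2.1). The Schur test on the support of $\mathbf e$ gives $\|\mathbf T\|\le1$. Put $\mathbf H=(\mathbf I+\mathbf R)\mathbf T$ and $\mathbf z=(\mathbf I+\mathbf R)\mathbf e$. Then
$$0\le H_{ij}\le z_ie_j,\qquad \mathbf H\mathbf e=\mathbf z,\qquad \|\mathbf H^T\mathbf z\|\le4\sqrt k. \tag{3.1}$$
Since $\mathbf R$ and $\mathbf T$ have nonnegative entries,
$$\operatorname{tr}\mathbf H^T\mathbf R\mathbf H=\operatorname{tr}\mathbf T(\mathbf R+2\mathbf R^2+\mathbf R^3)\mathbf T\ge2\|\mathbf R\mathbf T\|_{HS}^2\ge2\delta^2k^2/l. \tag{3.2}$$

The $j$th column $\mathbf h_j$ of $\mathbf H$ vanishes if $e_j=0$, and we ignore such $j$. For the other $j$ and $0<t<1$, let
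$$S_{jt}=\{i:H_{ij}>tz_ie_j\}.$$
Let $\mathbf z^{jt}$ equal $\mathbf z$ on $S_{jt}$ and zero elsewhere. Let $\sigma_{jt}$ be the largest staying probability of a non-empty subset of $S_{jt}$, or 0 if $S_{jt}$ is empty. Put $a_j=\int_0^1\sigma_{jt}\,dt$ and $A=\sum_j\nu_ja_j$. By (3.1),
$$\mathbf h_j=e_j\int_0^1\mathbf z^{jt}dt,\qquad \int_0^1\|\mathbf z^{jt}\|^2dt=\frac{(\mathbf H^T\mathbf z)_j}{e_j}.$$
For $t<t'$, both $\mathbf z^{jt}$ and $\mathbf z^{jt'}$ are supported on $S_{jt}$. By Lemma 2.1, the principal submatrix of $\mathbf R$ on this set has norm at most $\sqrt{2\sigma_{jt}}$. Therefore
$$\mathbf h_j^T\mathbf R\mathbf h_j\le2e_j^2\int_0^1\sqrt{2\sigma_{jt}}\,\|\mathbf z^{jt}\|\,dt\int_0^1\|\mathbf z^{jt'}\|\,dt'\le2e_j\sqrt{2a_j}\,(\mathbf H^T\mathbf z)_j .$$
By (3.1) and the Cauchy–Schwarz inequality, the sum over $j$ is at most $8\sqrt{2Ak}$. Comparison with (3.2) gives
$$A\ge\frac{\delta^4k^3}{32\,l^2}. \tag{3.3}$$

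We now sample threshold sets, in the manner of [7]. Draw $j$ with probability $\nu_j/k$ and draw $t$ uniformly. Then $\mathrm E\,\sigma_{jt}=A/k$. Because $\mathbf H\mathbf e=\mathbf z$, each vertex lies in $S_{jt}$ with probability at most $1/k$.

Make $p=\lceil k/4\rceil\le k-1$ independent draws. In each drawn set choose a subset attaining $\sigma_{jt}$, and delete from it the vertices covered by the other draws. Any given pair of its vertices survives with probability at least $1-2(p-1)/k\ge1/2$, and deletion cannot increase the volume. So the non-empty sets that remain are disjoint, and the expected sum of their staying probabilities is at least $pA/(2k)\ge A/8$. The claim follows from Lemma 2.3, (3.3) and $\bar r_k^{\,2}\ge\delta$. □

The square in Theorem 3.1 is forced by the discrete analogue of the Gaussian distribution. Let $G_{p,m}$ consist of $p$ disjoint copies of the following graph, all of the same volume. The vertex $X$ is uniform on $\{-1,1\}^m$, and $Y$ is obtained by flipping each coordinate independently with probability $(1-r)/2$.

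**Proposition 3.2.** *Let $0<r<1$. The canonical correlations of $G_{p,m}$ are the numbers $r^j$, $0\le j\le m$, with multiplicities $p\binom mj$. Any $K$ disjoint non-empty sets in $G_{p,m}$ satisfy*
$$\frac1K\sum_{a=1}^K\sigma(S_a)\le(p/K)^{\kappa(r)}. \tag{3.4}$$

*Proof.* The Walsh functions on the copies form an eigenbasis. The number $\sigma(S)$ is a weighted mean of the staying probabilities of the intersections of $S$ with the copies. We may thus assume that each $S_a$ lies in one copy and occupies a fraction $v_a$ of it. On a single cube, hypercontractivity gives
$$\mathrm P(X\in S,Y\in S)\le\mathrm P(X\in S)^{2/(1+r)},$$
see [13, Section 9.5]. Hence $\sigma(S_a)\le v_a^{\kappa(r)}$. Now use $\sum v_a\le p$ and concavity. □

For $p=1$, $m\ge2$ and $k=m+1$, we obtain
$$r_{k-1}=r,\qquad r_k=r^2,\qquad \alpha_k\le k^{2r/(1+r)}. \tag{3.5}$$
A gap from $r$ to $r^2$ is thus compatible with $\alpha_k=o(k)$. By Theorem 3.1, a gap from $r$ to any fixed smaller number is not.

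## 4. Small sets carrying the correlation

Call weights $q_{ij}=q_{ji}\ge0$ on $V$ *admissible* if $\sum_jq_{ij}\le\nu_i$ for all $i$. They need not be related to $\mathbf W$. Put $Q_{ij}=q_{ij}/(e_ie_j)$, with $Q_{ij}=0$ when $e_ie_j=0$. Also put $|\mathbf f|_{\mathbf e}=\sum_ie_i|f_i|$ for $\mathbf f\in\mathbb R^n$. Admissibility gives $\mathbf Q\mathbf e\le\mathbf e$ entrywise, and so
$$\|\mathbf Q\|\le1,\qquad |\mathbf Q\mathbf f|_{\mathbf e}\le|\mathbf f|_{\mathbf e}. \tag{4.1}$$

The next lemma is a Nash-type estimate of a familiar kind, see [6] and [14].

**Lemma 4.1.** *Let $q$ be admissible, $0<\theta\le1/2$ and $\Delta>0$. Suppose that $q(S,S)\le\frac12\theta^2\nu(S)$ whenever $\nu(S)\le2\Delta$. Then for every $\mathbf f$ and every integer $t\ge0$,*
$$\|\mathbf Q^t\mathbf f\|\le\theta^t\|\mathbf f\|+4\Delta^{-1/2}|\mathbf f|_{\mathbf e}.$$

*Proof.* Coordinates with $e_i=0$ may be discarded, and we may assume $\mathbf f\neq\mathbf 0$. Put $u=|\mathbf f|_{\mathbf e}/\Delta$ and
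$$S_1=\{i:|f_i|>ue_i\},\qquad S_2=\{i:|(\mathbf Q\mathbf f)_i|>ue_i\}.$$
By (4.1), both sets have mass at most $\Delta$. The part of $\mathbf f$ outside $S_1$ and the part of $\mathbf Q\mathbf f$ outside $S_2$ each have squared norm at most $u|\mathbf f|_{\mathbf e}=|\mathbf f|_{\mathbf e}^2/\Delta$. By Lemma 2.1, the principal submatrix of $\mathbf Q$ on $S_1\cup S_2$ has norm at most $\theta$. Consequently
$$\|\mathbf Q\mathbf f\|\le\theta\|\mathbf f\|+2\Delta^{-1/2}|\mathbf f|_{\mathbf e}.$$
Iterate this, using (4.1) and $\sum_{j\ge0}\theta^j\le2$. □

We come to the central step. Although $V$ has mass $k$, the mass of the set found below is bounded in terms of $M$ and the fixed parameters only.

**Proposition 4.2.** *Let $0<r<1$, $0<\delta\le r^2$, $0<\varepsilon\le1/2$ and $\eta>0$. There are $\tau,K>0$, depending only on these four numbers, with the following property. Suppose that $r_{k-1}\ge r$ and $N(r^2-\delta)\le Mk$. If $q$ is admissible and*
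$$\sum_{i,j}q_{ij}\langle\mathbf x_i,\mathbf x_j\rangle\ge2\varepsilon k, \tag{4.2}$$
*then some set $S$ satisfies $\nu(S)\le KM^{1+\eta}$ and $q(S,S)>\tau\nu(S)$.*

*Proof.* Note that $M\ge1$. Let $\mathbf\Pi$ be the spectral projection of $\mathbf R$ for the eigenvalues greater than $r^2-\delta$. Let $\mathbf\Gamma$ be that of $\mathbf Q$ for the eigenvalues at least $\varepsilon$. We shall construct a matrix $\mathbf H$ whose columns are small in $|\cdot|_{\mathbf e}$, but for which $\mathbf\Gamma\mathbf H$ is large. If there were no set $S$, Lemma 4.1 would forbid this.

*A second representation.* The left side of (4.2) is $\operatorname{tr}\mathbf U^T\mathbf Q\mathbf U$, and $\mathbf Q\preceq\varepsilon\mathbf I+\mathbf\Gamma$. Hence $\operatorname{tr}\mathbf U^T\mathbf\Gamma\mathbf U\ge\varepsilon k$.

By the Weierstrass theorem there is a polynomial $\psi(x)=\sum\psi_jx^j$, depending only on $r,\delta,\varepsilon$, such that
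$$0\le\psi\le1\ \text{ on }[-1,1],\qquad \psi\ge\tfrac12\ \text{ on }[r,1],\qquad \psi^2\le\frac{\delta\varepsilon^2}{64}\ \text{ on }[-1,r-\delta/8].$$
Put
$$\mathbf F=\psi(\mathbf R)\mathbf\Gamma\mathbf U,\qquad \mu=\|\mathbf F\|_{HS}^2 .$$
Clearly $\|\mathbf F\|\le1$. Since $\mathbf U^T\psi(\mathbf R)=\operatorname{diag}(\psi(r_0),\dots,\psi(r_{k-1}))\mathbf U^T$,
$$\sqrt\mu\ge\|\mathbf U^T\mathbf F\|_{HS}\ge\tfrac12\|\mathbf U^T\mathbf\Gamma\mathbf U\|_{HS}\ge\tfrac12\varepsilon\sqrt k. \tag{4.3}$$
The component of $\mathbf F$ in the eigenspaces of $\mathbf R$ below $r-\delta/8$ has squared Hilbert–Schmidt norm at most $\delta\varepsilon^2k/64\le\delta\mu/16$. Therefore
$$\operatorname{tr}\mathbf F^T\mathbf R\mathbf F\ge(r-\delta/8)\mu-2\cdot\delta\mu/16=(r-\delta/4)\mu .$$
Define $f_i,\mathbf y_i,\mathbf T$ from $\mathbf F$ as in Lemma 2.2. As $(r-\delta/4)^2\ge r^2-\delta/2$, that lemma gives
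$$\operatorname{tr}\mathbf\Pi\mathbf T\ge\delta\mu/2. \tag{4.4}$$

*Localizing the projection.* Define $\mathbf A$ by
$$A_{ij}=\Pi_{ij}\langle\mathbf y_i,\mathbf y_j\rangle .$$
Schur's product theorem, applied to $\mathbf\Pi$ and to $\mathbf I-\mathbf\Pi$, shows that $0\preceq\mathbf A\preceq\mathbf I$. Directly from the definition,
$$\operatorname{tr}\mathbf F^T\mathbf A\mathbf F=\operatorname{tr}\mathbf\Pi\mathbf T,\qquad \|\mathbf A\|_{HS}^2\le\operatorname{tr}\mathbf\Pi\le Mk. \tag{4.5}$$
For each $j$, the Cauchy–Schwarz inequality gives
$$\sum_if_i|A_{ij}|\le\Big(\sum_i\Pi_{ij}^2\Big)^{1/2}\|\mathbf F\mathbf y_j\|\le\sqrt{\Pi_{jj}}. \tag{4.6}$$

Put $L=\sum|\psi_j|$ and $\mathbf z=\sum|\psi_j|\mathbf R^j\mathbf e$, so that $\|\mathbf z\|\le L\sqrt k$. Set
$$a=\delta\varepsilon/8,\qquad \Lambda=L/a.$$
Let $\mathbf J$ be the diagonal projection onto the coordinates with $z_i\le\Lambda f_i$. Then
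$$\|(\mathbf I-\mathbf J)\mathbf F\|_{HS}\le\|\mathbf z\|/\Lambda\le a\sqrt k. \tag{4.7}$$

The matrix we need is $\mathbf H=\psi(\mathbf R)\mathbf J\mathbf A$. Denote its columns by $\mathbf h_j$. As $\mathbf R$ has nonnegative entries, the entries of $\psi(\mathbf R)$ are dominated in absolute value by those of $\sum|\psi_j|\mathbf R^j$. With (4.6), this gives
$$|\mathbf h_j|_{\mathbf e}\le\sum_iz_i|(\mathbf J\mathbf A)_{ij}|\le\Lambda\sqrt{\Pi_{jj}}.$$
Together with (4.5), we obtain
$$\sum_j|\mathbf h_j|_{\mathbf e}^2\le\Lambda^2Mk,\qquad \|\mathbf H\|_{HS}^2\le Mk. \tag{4.8}$$

Next we estimate $\operatorname{tr}\mathbf F^T\mathbf J\mathbf A\mathbf F$ from both sides. By (4.4), (4.5), (4.7) and $\|\mathbf A\|\le1$, it is at least $\delta\mu/2-a\sqrt{k\mu}$. By the definitions of $\mathbf F$ and $\mathbf H$, it equals $\operatorname{tr}\mathbf U^T\mathbf\Gamma\mathbf H\mathbf F$, which is at most $\|\mathbf\Gamma\mathbf H\|_{HS}\sqrt\mu$. Using (4.3), we conclude that
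$$\|\mathbf\Gamma\mathbf H\|_{HS}\ge\delta\sqrt\mu/2-a\sqrt k\ge a\sqrt k. \tag{4.9}$$

*Taking powers.* Set
$$\theta=\varepsilon^{1+1/\eta},\qquad \tau=\theta^2/2,\qquad \Delta=(4\Lambda/\varepsilon)^2\,(3\sqrt M/a)^{2+2\eta}.$$
Then $2\Delta=KM^{1+\eta}$, where $K$ depends only on $r,\delta,\varepsilon,\eta$.

Suppose that the required set does not exist. Then Lemma 4.1 applies to every column of $\mathbf H$. By (4.8), (4.9) and Minkowski's inequality, for every integer $t\ge0$,
$$\varepsilon^ta\sqrt k\le\|\mathbf Q^t\mathbf H\|_{HS}\le\big(\theta^t+4\Lambda\Delta^{-1/2}\big)\sqrt{Mk}.$$
Equivalently,
$$\frac a{\sqrt M}\le\varepsilon^{t/\eta}+4\Lambda\varepsilon^{-t}\Delta^{-1/2}. \tag{4.10}$$
Take the least $t$ with $\varepsilon^{t/\eta}\le a/(3\sqrt M)$. Then $t\ge1$, and minimality gives $\varepsilon^{-t}\le\varepsilon^{-1}(3\sqrt M/a)^\eta$. By the choice of $\Delta$, the last term of (4.10) is also at most $a/(3\sqrt M)$. This contradicts (4.10). □

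## 5. The isoperimetric inequality for weak dependence

We shall cut the set of Proposition 4.2 by a random half-space. The loss then depends on the mass of that set instead of $k$.

**Lemma 5.1.** *Let $0\le a<1$, $0<\gamma<1$, $b\ge1$, and put $t=\sqrt{2\log(2b)}/(1-\gamma)$. Let $q$ be admissible, with $q_{ij}=0$ unless $\langle\mathbf x_i,\mathbf x_j\rangle\ge a$. If $q(S,S)\ge\tau\nu(S)>0$, then some $S'\subseteq S$ satisfies*
$$0<\nu(S')\le\frac{32}{\gamma^2}+\frac{\nu(S)}b,\qquad \frac{q(S',S')}{\nu(S')}\ge\frac\tau4\exp\Big(-\kappa(a)\frac{t^2}2-4t-3\Big). \tag{5.1}$$

*Proof.* Note that $t\ge1$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^k$, and put $S'=\{i\in S:\langle\mathbf g,\mathbf x_i\rangle\ge t\}$. Then
$$\mathrm E\,\nu(S')\le \exp(-t^2/2)\,\nu(S). \tag{5.2}$$
Let $\mathcal B$ be the event that $\nu(S')\le32/\gamma^2+\nu(S)/b$.

Fix $i,j\in S$ with $q_{ij}>0$. A superscript $\parallel$ will denote projection onto the span of $\mathbf x_i$ and $\mathbf x_j$, which has dimension 1 or 2. The vector
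$$\mathbf v=\frac{\mathbf x_i+\mathbf x_j}{1+\langle\mathbf x_i,\mathbf x_j\rangle}$$
has inner product 1 with both $\mathbf x_i$ and $\mathbf x_j$, and $\|\mathbf v\|^2\le2/(1+a)\le2$. Let $\mathcal C$ be the event $\|\mathbf g^\parallel-(t+1)\mathbf v\|\le1$. On $\mathcal C$ we have $i,j\in S'$ and $\|\mathbf g^\parallel\|\le4t$. Bounding the Gaussian density from below on this unit ball gives
$$\mathrm P(\mathcal C)\ge\tfrac12\exp\Big(-\tfrac12\big((t+1)\|\mathbf v\|+1\big)^2\Big)\ge\tfrac12\exp\Big(-\frac{t^2}{1+a}-4t-3\Big).$$

By (2.1), the vertices $h$ with $\|\mathbf x_h^\parallel\|>\gamma/4$ have total mass at most $32/\gamma^2$. On $\mathcal C$, any other vertex $h$ can belong to $S'$ only if
$$\langle\mathbf g-\mathbf g^\parallel,\mathbf x_h\rangle\ge(1-\gamma)t.$$
This event is independent of $\mathcal C$, and its probability is at most $\exp(-(1-\gamma)^2t^2/2)=1/(2b)$. Markov's inequality now gives $\mathrm P(\mathcal B\mid\mathcal C)\ge1/2$.

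Summing over $i,j$, we obtain
$$\mathrm E\big[q(S',S')\chi_{\mathcal B}\big]\ge\frac\tau4\exp\Big(-\frac{t^2}{1+a}-4t-3\Big)\nu(S)>0.$$
Compare this with (5.2). As $\frac1{1+a}-\frac12=\frac12\kappa(a)$, some outcome in $\mathcal B$ satisfies (5.1). □

**Theorem 5.2.** *Let $0<r<1$, $0<\delta\le r^2$ and $\eta>0$. There is $c=c(r,\delta,\eta)>0$ with the following property. Let $G$ be a weighted graph with $r_{k-1}\ge r$, and put*
$$M=\min\{k,\ N(r^2-\delta)/k\}.$$
*Then for every $b\ge1$ there are at least $ck\min\{1,\,b/M^{1+\eta}\}$ disjoint non-empty sets $S\subseteq V$, each satisfying*
$$\mathrm P(Y\in S\mid X\in S)\ge c\,b^{-\kappa(r)-\eta}.$$

*Proof.* All constants below depend only on $r,\delta,\eta$. Choose $0<\gamma\le r/2$ so that
$$\kappa(r-\gamma)/(1-\gamma)^2\le\kappa(r)+\eta/2. \tag{5.3}$$

*Edges with well-correlated ends.* Put $\omega_i=\nu_i/d_i$. Call a pair $(i,j)$ *close* if $\langle\mathbf x_i,\mathbf x_j\rangle\ge r-\gamma$. Let $q^0_{ij}=w_{ij}\min\{\omega_i,\omega_j\}$ for close pairs, and $q^0_{ij}=0$ otherwise. These weights are admissible. Since $R_{ij}e_ie_j=w_{ij}\sqrt{\omega_i\omega_j}$ and $\mathbf e^T\mathbf R\mathbf e\le k$,
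$$rk\le\operatorname{tr}\mathbf U^T\mathbf R\mathbf U\le(r-\gamma)k+\sum_{\text{close}}w_{ij}\sqrt{\omega_i\omega_j}.$$
We also have $\sum w_{ij}\max\{\omega_i,\omega_j\}\le2k$. The Cauchy–Schwarz inequality therefore gives $q^0(V,V)\ge\gamma^2k/2$.

*Finding one more set.* Let $Z\subseteq V$ have mass at most $\gamma^2k/8$. Obtain $q$ from $q^0$ by setting to zero the weights of all pairs that meet $Z$. Then
$$q(V,V)\ge\gamma^2k/4,\qquad \sum q_{ij}\langle\mathbf x_i,\mathbf x_j\rangle\ge r\gamma^2k/8 .$$
We claim that some $S\subseteq V\setminus Z$ satisfies
$$\nu(S)\le KM^{1+\eta},\qquad q(S,S)\ge\tau\nu(S)>0,$$
with constants $K,\tau>0$. If $M=k$, take $S=V\setminus Z$. Otherwise $N(r^2-\delta)=Mk$. In that case apply Proposition 4.2 with $\varepsilon=r\gamma^2/16$, and remove $Z$ from the set obtained, which leaves $q(S,S)$ unchanged.

Now apply Lemma 5.1 with $a=r-\gamma$. By (5.3), and since $t=O(\sqrt{\log(2b)})$, we get $S'\subseteq V\setminus Z$ with
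$$0<\nu(S')\le K_1\max\{1,M^{1+\eta}/b\},\qquad q(S',S')\ge c_1b^{-\kappa(r)-\eta}\nu(S'). \tag{5.4}$$
For $u>0$ let $S'_u=\{i\in S':\omega_i>u\}$. Then
$$\int_0^\infty w(S'_u,S'_u)\,du\ge q(S',S'),\qquad \int_0^\infty\operatorname{Vol}(S'_u)\,du=\nu(S').$$
So $S'$ contains a non-empty set with staying probability at least $c_1b^{-\kappa(r)-\eta}$.

*Counting the sets.* Start with $Z=\emptyset$. As long as $\nu(Z)\le\gamma^2k/8$, find $S'$ as above and add it to $Z$. The sets found are disjoint and non-empty, so the process stops. By (5.4), it has then taken at least $\frac{\gamma^2}{8K_1}k\min\{1,b/M^{1+\eta}\}$ steps. □

Taking $b=M^{1+\eta}$ and decreasing $\eta$ gives the statement in **(e)**. For the $k$-density, it is enough to know the mean of the leading correlations.

**Theorem 5.3.** *Let $0<r<1$, $0<\delta\le r^2$ and $\eta>0$. There is $c=c(r,\delta,\eta)>0$ with the following property. If $2\le k\le n$, $M\ge1$, $\bar r_k\ge r$ and $N(r^2-\delta)\le Mk$, then*
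$$c\,\min\{M,k\}^{-\frac{1-r}{1+r}-\eta}\ \le\ 1-\frac{\rho_k}k\ \le\ \bar r_k .$$
*In particular, $\bar r_k\ge r$ alone implies $k-\rho_k\ge c(r,\eta)\,k^{\frac{2r}{1+r}-\eta}$.*

*Proof. Upper bound.* This is (1.1).

*Lower bound.* Choose $0<\beta\le\delta/4$ and $\eta'>0$ such that
$$(1+\eta')\big(\kappa(r-\beta)+\eta'\big)\le\kappa(r)+\eta.$$
Let $k'$ be the number of indices $i<k$ with $r_i\ge r-\beta$. From $rk\le k'+(r-\beta)k$ we get $k'\ge\beta k$. Put $r'=r-\beta$ and $\delta'=r'^2-(r^2-\delta)$, so that $0<\delta'\le r'^2$. Then
$$M':=\min\{k',N(r'^2-\delta')/k'\}\le\min\{M,k\}/\beta .$$
Apply Theorem 5.2 to $k',r',\delta',\eta'$ with $b=M'^{\,1+\eta'}$. It gives at least $c_2k$ disjoint sets, each with staying probability at least $c_2\min\{M,k\}^{-\kappa(r)-\eta}$, where $c_2=c_2(r,\delta,\eta)>0$. If there are more than $k-1$ of them, keep $k-1$. Lemma 2.3 completes the proof of the lower bound.

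For the last assertion take $\delta=r^2$ and $M=n/k$. □

Correspondence analysis usually deals with tables that are neither symmetric nor square. These are covered as well.

**Corollary 5.4.** *Let $r,\delta,\eta$ be as above. Let two variables $X,Y$ with finite ranges and positive marginals have canonical correlations $1=s_0\ge s_1\ge\dots\ge0$. Suppose that $s_{k-1}\ge r$ and that at most $Mk$ of the $s_i$ exceed $r^2-\delta$. Then there are at least $ck$ pairs $(A_a,B_a)$ of non-empty category sets, with the $A_a$ disjoint and the $B_a$ disjoint, such that*
$$\min\big\{\mathrm P(Y\in B_a\mid X\in A_a),\ \mathrm P(X\in A_a\mid Y\in B_a)\big\}\ge c\min\{M,k\}^{-\kappa(r)-\eta}.$$
*Here $c>0$ depends only on $r,\delta,\eta$.*

*Proof.* Form the bipartite graph on the disjoint union of the two ranges, with weights $\frac12\mathrm P(X=i,Y=j)$. Its nonzero canonical correlations are the numbers $\pm s_i$ with $s_i>0$, and
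$$\sigma(A\cup B)=\frac{2\,\mathrm P(X\in A,Y\in B)}{\mathrm P(X\in A)+\mathrm P(Y\in B)}.$$
Apply Theorem 5.2 with a sufficiently small $\eta'$ in place of $\eta$ and with $b=\min\{M,k\}^{1+\eta'}$. □

We finish with the question of sharpness. Let $0<\delta\le r^2-r^3$, and take $G_{p,m}$ with $m\ge2$ and $k=p(m+1)$. Then $r_{k-1}=r$ and
$$M=\frac{N(r^2-\delta)}k=\frac m2+\frac1{m+1}\le m+1 .$$
By (3.4), $1-\rho_k/k\le M^{-\kappa(r)}$. More generally, among any $kb/M$ or more disjoint sets, one has staying probability at most $b^{-\kappa(r)}$. Since $p$ and $m$ are arbitrary, the exponents in Theorems 5.2 and 5.3 are optimal up to $\eta$ in this range of $\delta$. We do not know the best exponent for larger $\delta$, and the power $\delta^5$ in Theorem 3.1 is not claimed to be optimal.

By (3.5), the value $\delta=0$ cannot be admitted in Theorems 5.2 and 5.3. Nor can the $ck$ sets of Theorem 5.2 be replaced by $k$ sets in general. The union of $p$ pentagons has $k=3p$ canonical correlations at least $\cos(2\pi/5)$, and all the others are negative. Yet at most $2p$ disjoint sets can each contain an edge.

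The case $b=1$ of Theorem 5.2 can also be read as a statement about spectra. Suppose that $r_{k-1}\ge r$ and that every set of volume at most $v$ has staying probability less than $c(r,\delta,\eta)$. The sets given by the theorem then number fewer than $1/v$, and so
$$N(r^2-\delta)\ \ge\ k\,(ckv)^{1/(1+\eta)} .$$
Thus $k$ canonical correlations of size $r$ either come with small clusters, or come with nearly $k^2$ correlations of size almost $r^2$, as they do for Gaussian vectors.
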